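# Teaching by Refutation

Claude

*Autonomous unpublished manuscript*

In the teaching models of Goldman and Mathias, an adversary may add to whatever the teacher says. We study yes/no questions whose answers the teacher can prove in spite of such additions. We show that a deterministic polynomial-time learner can exactly identify any Boolean circuit from these answers alone, even if an adversary answers every question that has no such proof. The method also gives a theorem in complexity theory: near-optimal strategies for a succinct zero-sum game can be computed deterministically from approximate game values. Finding strategies is thus equivalent to promise-$\mathrm S_2^p$, whereas earlier algorithms used random sampling or approximate counting. Finally, we separate interactive from batch teaching for learners that treat programs as black boxes. For such learners, a class of $N$ programs can require a batch of size $N^{1/10}$, even if the teacher may hand over the target program.

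## 1. INTRODUCTION

Mathias [19] introduced a model in which a learner questions a helpful teacher while an adversary adds queries and correct answers. He gave a randomized learner for polynomial-size circuits and asked for a deterministic one. He also asked whether interaction makes more classes teachable than the batch model of Goldman and Mathias [11].

If coding tricks are tolerated, the first question is easy. The teacher encodes a circuit, the learner decodes a short list of candidates, and equivalence queries pick out the right one. But the last step depends on trust. The learner accepts a circuit because no counterexample arrived, and it has no evidence that none exists. A batch cannot imitate this step, because the adversary chooses its candidates after the teacher has finished.

We therefore ask what a teacher can *prove* against this adversary. Suppose that the learner describes a family of guesses. A lesson that refutes every guess remains convincing whatever is added to it. So does a guess that no lesson refutes. A *refutation query* asks which of these two exists. If neither does, we call the query a *tie* and let the adversary answer it.

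Our main result, Theorem 1, shows that these one-bit answers suffice. A deterministic polynomial-time learner identifies any target from any polynomially evaluatable class on $n$ variables. Its hypothesis is a majority vote of $O(n)$ members of the class.

Prefix search does not give this result. A family of hypotheses may be impossible to refute with a short lesson even though all its members are wrong, because they err in different places. Our learner instead extends many prefixes together, preserving the property that some mixture of their completions is accurate everywhere. After each extension it must discard most of the prefixes. We show that one short list of ways to do so always contains a good one.

The same proof applies to every zero-sum game whose payoffs are given by a circuit. Approximating the value of such a game is complete for promise-$\mathrm S_2^p$ [9]. Theorem 2 shows that finding near-optimal strategies is no harder. To our knowledge, no such search-to-decision reduction was known.

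Our second result, Theorem 3, concerns the separation problem. Consider learners that find out about programs only by running the ones they receive on the instances they receive. With interaction, such a learner needs one program from the teacher and one round of queries. Without it, we prove that the teacher may need a batch whose size is exponential in the length of a program. We do not settle the separation problem for unrestricted learners.

Section 2 reviews earlier work and Section 3 gives definitions. Section 4 introduces refutation queries. Section 5 constructs the list that replaces randomness, and Section 6 presents the learner and its consequences for games. Section 7 proves the batch lower bound. We close with open problems.

## 2. PREVIOUS WORK

Goldman and Kearns [10] required a teacher to succeed with every consistent learner. Jackson and Tomkins [14] paired the teacher with a particular learner and guarded against collusion by allowing a hostile substitute. Goldman and Mathias [11] instead let an adversary enlarge the teaching set. Their criterion was later studied, without computational constraints, by Kirkpatrick, Simon, and Zilles [16]. Trimbach and Littman [23] teach circuits gate by gate through filtered samples, with no adversary.

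Mathias's randomized learner comes from Bshouty *et al.* [4], who learn circuits by sampling consistent hypotheses with an NP oracle. Cai [5] used a related method to show that the class $\mathrm S_2^p$ of Canetti [6] and Russell and Sundaram [22] lies in $\mathrm{ZPP}^{\mathrm{NP}}$.

Fortnow, Impagliazzo, Kabanets, and Umans [9] proved that approximating succinct game values is complete for promise-$\mathrm S_2^p$. For finding strategies they gave a $\mathrm{ZPP}^{\mathrm{NP}}$ algorithm. Chakaravarthy and Roy [7] found strategies deterministically with a promise-AM oracle. Hirsch and Volkovich [13] recently showed that approximate counting, in the form of a promise-SBP oracle, can simulate promise-$\mathrm S_2^p$. Our algorithm needs only the decision problem itself.

We use two earlier ideas. Sparse near-optimal strategies exist by results of Althöfer [1] and Lipton and Young [20]. Derandomization by means of an incompressible string goes back, in the form needed here, to Jeřábek [15] and Korten [17]. Li [18], extending work of Chen, Hirahara, and Ren [8], showed how to obtain such a string by symmetric alternation. The view of an exact hypothesis as a sparse strategy also appears in the compression scheme of Moran and Yehudayoff [21].

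## 3. PRELIMINARIES

Write $[m]=\{1,\dots,m\}$. A class is *polynomially evaluatable* if each string $r$ represents a function $c_r:\{0,1\}^n\to\{0,1\}$ and $c_r(x)$ is computable in polynomial time from $r$ and $x$. Circuits and DNF formulas are examples. Equivalence queries and exact identification are as in [2].

A *succinct game* consists of a circuit
$$G:\{0,1\}^s\times\{0,1\}^t\to\{0,1\},\qquad s,t\ge1,$$
and a nonempty set $Y\subseteq\{0,1\}^t$ of *legal columns*. The learner knows $G$ but need not know $Y$. We regard $G(r,y)$ as the loss of row $r$ on column $y$. For a distribution $p$ on rows, $G(p,y)$ is the expected loss. The value of the game is
$$v^*=\min_p\max_{y\in Y}G(p,y).$$

A target $f$ defines a *teaching game*, with $t=n+1$:
$$G\bigl(r,(x,b)\bigr)=1\iff c_r(x)\ne b,\qquad Y=\{(x,f(x)):x\in\{0,1\}^n\}.$$
Its value is zero if $f$ has a representation of length $s$. An *ordinary* succinct game has $Y=\{0,1\}^t$.

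Let $U=(u_1,\dots,u_m)$ be a list of strings of length at most $s$. A *completion* of $U$ is a list of rows $(r_1,\dots,r_m)$ in which each $r_i$ begins with $u_i$. Its loss is the average loss of its rows. Let $v(U)$ be the value of the game between completions and legal columns. By linearity,
$$v(U)=\min_{p_1,\dots,p_m}\ \max_{y\in Y}\ \frac1m\sum_{i=1}^mG(p_i,y),\tag{1}$$
where $p_i$ ranges over distributions on rows beginning with $u_i$.

Three facts follow from (1). If every $u_i$ is empty, then $v(U)=v^*$. Repeating every entry the same number of times leaves $v(U)$ unchanged. If every $u_i$ is a complete row, then $v(U)$ is the worst loss of the uniform distribution on the list.

We use the minimax theorem and Hoeffding's inequality. The latter says that the average of $a$ independent variables in $[0,1]$ exceeds its mean by more than $\gamma$ with probability at most $e^{-2a\gamma^2}$. The same bound holds for deviations below the mean.

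## 4. THE TEACHING MODEL

### 4.1. Defining the Model

A *refutation query* is a circuit $\varphi(g,\lambda)$. Its first argument, the *guess*, is an arbitrary string. Its second argument, the *lesson*, consists of a list of legal columns and an arbitrary string called the *note*. The query specifies all lengths. Lesson $\lambda$ refutes guess $g$ if $\varphi(g,\lambda)=1$. The answer is determined as follows.

1. If one lesson refutes every guess, the answer is *refuted*.
2. If some guess is refuted by no lesson, the answer is *stands*.
3. Otherwise the query is a tie, and the adversary chooses either answer. Its choices need not be consistent.

The first two cases are mutually exclusive. A restricted equivalence query is the special case with one guess and lessons consisting of one example. Refutation queries are more general than the restricted example-based queries of [19], since they can concern exponentially many guesses.

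When all columns are legal, distinguishing case 1 from case 2 is the defining complete problem for promise-$\mathrm S_2^p$. We write $\mathrm{FP}^{\mathrm{prS}_2^p}$ for the search problems solvable in deterministic polynomial time with this oracle, whatever it answers on ties.

### 4.2. Collusion

Every answer is either forced by the target or chosen by the adversary. The teacher therefore has no choice in which to hide a message. The learner does draw on the teacher's computing power, as does the circuit learner of [19], which uses its teacher as an NP oracle.

The answers also require no trust. In case 1 the teacher can supply the lesson, and in case 2 the guess. Let the adversary add any guesses and legal lessons. The learner concludes *refuted* exactly when some received lesson refutes every received guess. This conclusion is correct in both cases.

### 4.3. General Results

Our first lemma is the reduction of [9], adapted to lists and legal columns.

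**LEMMA 1.** *Given $G$, a list $U$, and a rational $\eta\in(0,1)$, a deterministic learner can estimate $v(U)$ to within $\eta$ using refutation queries. Its time is polynomial in the input length and $1/\eta$.*

*Proof.* Let $U$ have $m$ entries and put $\zeta=\eta/2$. For a threshold $\theta$, form the following query. A guess is a list of $\lceil(t+1)/\zeta^2\rceil$ completions. A lesson is a list of $\lceil(ms+1)/\zeta^2\rceil$ legal columns. The lesson refutes the guess if the average loss, over all pairs of a listed completion and a listed column, is at least $\theta$.

Suppose that $v(U)\ge\theta+\zeta$. Sample the lesson from an optimal column strategy. There are at most $2^{ms}$ completions, so Hoeffding's inequality and a union bound give a lesson on which every completion has average loss at least $\theta$. The answer must be *refuted*.

Suppose that $v(U)<\theta-\zeta$. Sampling from an optimal strategy on completions similarly gives a guess with average loss below $\theta$ on every legal column. The answer must be *stands*.

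Ask the query for each positive multiple of $\zeta$ up to 1. Let $\theta^*$ be the largest threshold answered *refuted*, or zero if there is none. The two implications give $\theta^*-\zeta\le v(U)\le\theta^*+2\zeta$. ∎

## 5. RELATIONSHIP TO RANGE AVOIDANCE

We use the following published result. Different output lengths are interchangeable by the reductions of [17].

**FACT (Li [18]).** *There is a deterministic polynomial-time procedure $V$ with the following property. For every circuit $E:\{0,1\}^a\to\{0,1\}^{a+1}$, there are a string $z$ outside the range of $E$ and polynomial-length strings $\pi_1^*,\pi_2^*$ such that*
$$V(E,\pi_1^*,\pi_2)=V(E,\pi_1,\pi_2^*)=z$$
*for all $\pi_1,\pi_2$ of the prescribed length.*

Our learner can find each bit of $z$ with one query. It takes $\pi_1$ as the guess and $\pi_2$ as the note, and declares a refutation when that bit of the output of $V$ is 1. None of these queries is a tie.

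Now arrange a list of prefixes as an array $U=(u_{i,e})$, with $i\in[k]$ and $e\in[D]$. We call the entries with first index $i$ its $i$th *group*. A *selector* $z\in[D]^k$ retains one entry from each group:
$$U_z=(u_{1,z_1},\dots,u_{k,z_k}).$$

A random selector increases the value only slightly. Moreover, a bad selector can be compressed if a good strategy for $U$ is known. Describing that strategy costs far more than the compression saves. The cost, however, is paid only once for an entire list of selectors.

**LEMMA 2.** *Let $\gamma\in(0,1)$ be rational, let $k\ge(t+1)/\gamma^2$, and let $D=2^d$ with $d\ge1$. Using refutation queries, a deterministic learner can construct a list $Z$ of selectors such that every $k\times D$ array $U$ satisfies*
$$\min_{z\in Z}v(U_z)\le v(U)+2\gamma.$$
*Its time is polynomial in the input length, $k$, and $D$.*

*Proof.* Put $A=\lceil(t+1)/\gamma^2\rceil\le k$. A *table* $T$ assigns $A$ complete rows to each position $(i,e)$. It has a description of $w=kDAs$ bits. For any $y\in\{0,1\}^t$, legal or not, let $T_{i,e}(y)$ be the average loss of the rows at that position. Define
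$$B(T,y)=\left\{z\in[D]^k:\ \frac1k\sum_iT_{i,z_i}(y)>\frac1{kD}\sum_{i,e}T_{i,e}(y)+\gamma\right\}.$$
Hoeffding's inequality gives
$$|B(T,y)|\le D^ke^{-2k\gamma^2}\le2^{kd-t-1}.\tag{2}$$

Given $T$, $y$, and $j$, we can compute the $j$th member of $B(T,y)$ in lexicographic order in polynomial time. Indeed, membership is a threshold condition on the sum of the integers $A\,T_{i,z_i}(y)\in\{0,\dots,A\}$. Dynamic programming counts the members with any given prefix, and these counts determine the $j$th member one coordinate at a time.

Let $L=w+1$. Construct a circuit $E$ whose input is a table $T$ and $L$ pairs $(y,j)$, where $y$ has $t$ bits and $j$ has $kd-t-1$ bits. For each pair it outputs the $j$th member of $B(T,y)$, counting from zero, or a fixed selector if there is no such member. Its output has $Lkd$ bits and its input has
$$w+L(kd-1)=Lkd-1$$
bits. Use the Fact to obtain a list $Z$ of $L$ selectors outside its range. By (2), for every table $T$, some $z\in Z$ belongs to none of the sets $B(T,y)$.

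Now fix an array $U$. Sample $A$ completions independently from an optimal strategy for $U$. By Hoeffding's inequality and a union bound, some outcome gives a table $T$ such that
$$\frac1{kD}\sum_{i,e}T_{i,e}(y)\le v(U)+\gamma\qquad\text{for all }y\in Y.$$
Choose $z\in Z$ outside every $B(T,y)$. Let $p_i$ be uniform on the rows at position $(i,z_i)$. These rows begin with $u_{i,z_i}$, so (1) gives $v(U_z)\le v(U)+2\gamma$. ∎

The learner never computes the table in the last paragraph. Nor does the construction of $Z$ depend on which columns are legal.

## 6. TEACHING CIRCUITS

### 6.1. The Teacher/Learner Pair

The teacher simply answers refutation queries. Given a game and a rational $\varepsilon\in(0,1)$, the learner sets $\gamma=\varepsilon/(16s)$. It lets $k$ and $D$ be the least powers of two satisfying
$$k\ge(t+1)/\gamma^2,\qquad D\ge1/\gamma.$$
In Fig. 1, the *best* of several lists means the one with the smallest value as estimated by Lemma 1, with error at most $\eta=\gamma/k$.

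```
1. Construct Z by Lemma 2 with parameters γ, k, D.
2. U ← a list of k empty strings.
3. Repeat s times:
4.     Replace each entry of U by a group of D copies.
5.     For i = 1, ..., k:
6.         For β = 0, ..., D, form U(β) by appending 1 to
           the first β entries of group i and 0 to the rest.
7.         U ← the best of U(0), ..., U(D).
8.     U ← the best of the lists U_z, for z in Z.
9. Return U.
```

**FIG. 1.** Each round extends all prefixes by one bit and then restores the list to length $k$.

### 6.2. Analysis

**THEOREM 1.** *Given a succinct game and a rational $\varepsilon\in(0,1)$, a deterministic learner using refutation queries finds $m=O(t/\varepsilon^2)$ rows satisfying*
$$\max_{y\in Y}\frac1m\sum_{i=1}^mG(r_i,y)\le v^*+\varepsilon.$$
*It runs in time polynomial in the input length and $1/\varepsilon$, however ties are answered.*

*Consequently, every polynomially evaluatable class is exactly identifiable in deterministic polynomial time from refutation queries. The hypothesis is a majority vote of $O(n)$ members of the class, none longer than a shortest representation of the target.*

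We first bound the cost of extending one group.

**LEMMA 3.** *At line 6, some $\beta$ satisfies $v(U(\beta))\le v(U)+1/(kD)$.*

*Proof.* Choose distributions attaining (1). All entries of group $i$ have the same prefix. Let $p$ be the average of their distributions, and let $\alpha$ be the probability under $p$ that the next bit is 1. Set $\beta=\lfloor\alpha D\rfloor$.

Give each entry of the extended group the distribution $p$ conditioned on its new bit. These conditional distributions exist whenever they are needed: $\beta>0$ implies $\alpha>0$, and $\beta<D$ implies $\alpha<1$. Their average differs from $p$ in total variation by $|\alpha-\beta/D|\le1/D$.

The group has weight $1/k$. Keeping all other distributions fixed therefore increases the loss on any column by at most $1/(kD)$. ∎

**LEMMA 4.** *The algorithm of Fig. 1 returns $k$ complete rows with $v(U)\le v^*+\varepsilon/2$.*

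*Proof.* Choosing the best estimate costs at most $2\eta$ relative to the best true value. By Lemma 3, the loop at line 5 increases the value by at most
$$k\left(\frac1{kD}+2\eta\right)\le3\gamma.$$
By Lemma 2, line 8 increases it by at most $2\gamma+2\eta\le4\gamma$. Line 4 leaves it unchanged.

The initial value is $v^*$. After $s$ rounds all prefixes are complete, and the value is at most $v^*+7s\gamma\le v^*+\varepsilon/2$. ∎

*Proof of Theorem 1.* Run Fig. 1 to obtain $U$. To shorten this list, put $\gamma'=\varepsilon/8$ and $m=\lceil(t+1)/\gamma'^2\rceil$. Form an array of $m$ groups, each a copy of $U$. Its value is $v(U)$.

Apply Lemma 2 with parameters $\gamma',m,k$, and choose the best selector using estimates of error at most $\gamma'$. This increases the value by at most $4\gamma'=\varepsilon/2$. Together with Lemma 4, it gives the required rows. There are polynomially many applications of Lemmas 1 and 2, all on inputs of polynomial size.

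For the second assertion, use the teaching game with $\varepsilon=1/4$. If the target has a representation of length $s$, then $v^*=0$. On every instance, at most a quarter of the returned concepts are wrong, so their majority equals the target. If $s$ is unknown, try $s=1,2,\dots$, testing each majority with a restricted equivalence query. ∎

### 6.3. An Extension to Ordinary Games

**THEOREM 2.** *Finding $\varepsilon$-optimal strategies for both players of an ordinary succinct game, with $1/\varepsilon$ given in unary, is in $\mathrm{FP}^{\mathrm{prS}_2^p}$. It is equivalent to additive approximation of the value under deterministic polynomial-time Turing reductions.*

*Proof.* Apply Theorem 1 to $G$ and to the transpose of $1-G$. Every query is an instance of promise-$\mathrm S_2^p$.

A refutation query can itself be viewed as a game. Its value is 1 in case 1 of Section 4.1 and 0 in case 2. An estimate within $1/3$ therefore supplies an admissible answer, so finding strategies reduces to approximating values.

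Conversely, the expected loss when two $\varepsilon$-optimal strategies play each other is within $\varepsilon$ of the value. For explicitly listed strategies, it is computable in polynomial time. ∎

**COROLLARY 1.** *The following problems are in $\mathrm{FP}^{\mathrm{prS}_2^p}$.*

1. *Given a circuit on $n$ variables, find an equivalent circuit of size $O(nS)$, where $S$ is the minimum possible size, counting inputs.*
2. *Given an $\mathrm S_2^p$ verifier and an input, find polynomially many messages for the correct side such that every opposing message loses to at least three quarters of them.*
3. *Given a circuit describing a tournament on $\{0,1\}^n$, find a dominating set of size $O(n)$.*

*Proof.* Use Theorem 1 with $\varepsilon=1/4$.

For item 1, the rows encode circuits of a trial size, and loss means disagreement with the given circuit. Increase the trial size until the majority passes an equivalence test. A majority of $O(n)$ bits needs only $O(n)$ further gates.

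For item 2, one query determines the correct side. The game in which that side chooses rows has value zero.

For item 3, let $G(r,y)=1$ when $y$ beats $r$, with zeros on the diagonal. Any distribution played against itself loses at most $1/2$, so minimax gives $v^*\le1/2$. No vertex beats all the returned rows. Every vertex is therefore one of them or is beaten by one of them. ∎

## 7. A VARIATION WITHOUT INTERACTION

Each forced answer used in Theorem 1 has a proof that could be placed in a batch. The teacher cannot simply supply all these proofs in advance, because the adversary's decisions on ties affect the later questions. We now show that, for black-box learners, no method can dispense with interaction.

Consider a class of $N$ programs, named by $[N]$, on a domain $I\subseteq[N]$. The target is one of these programs. A *batch* consists of a set $R$ of programs and a set $X$ of correctly labeled instances. Its size is $|R|+|X|$. The teacher knows the whole class and may put the target itself in $R$.

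A *tester* predicts the label of a further instance $x$. It sees $N$, all names and labels in the batch, the name of $x$, and the output of every program in $R$ on every instance in $X\cup\{x\}$. It has no other information about the class. It may compute without limit and may interpret names as coded messages.

A batch is *valid* if the tester predicts every remaining label correctly after the adversary adds any programs and correctly labeled instances.

With interaction, one program from the teacher suffices. The learner asks, in parallel, an equivalence query for every program it receives. A batch learner that knows the whole class needs only $\log_2N$ examples, namely the least counterexamples along a run of the halving algorithm; this is the simulation of [11]. A tester can do neither.

**THEOREM 3.** *For all sufficiently large $N$ and every tester, there is a class of $N$ programs on at most $N$ instances, and a target in that class, for which every valid batch has size greater than $N^{1/10}$.*

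The theorem also covers randomized testers that must be correct with probability greater than $1/2$, since we may replace each prediction by its more likely value.

*Proof.* Set
$$k=\lfloor N^{1/10}\rfloor,\quad K=11k^2,\quad m=\lceil4(13k^3\ln N+2)\rceil,\quad q=4km^2.$$
Suppose that a valid batch of size at most $k$ always exists.

A *column* is a triple $(x,b,E)$, where $x\in[N]$ is its name, $b$ is its label, and $E\subseteq[N]$ has size at most $K$. On this instance the programs in $E$ output $1-b$ and the others output $b$. A *world* is a set of fewer than $N/K$ columns with distinct names. Some program is correct on all its columns, so a world specifies a class and a target.

*Fixing a context.* A *state* $(\Gamma,W)$ consists of a world $\Gamma$ and a set $W$ of forbidden instance names not used in $\Gamma$. A world *extends* the state if it contains $\Gamma$ and avoids $W$.

For each extending world, consider the least number of columns outside $\Gamma$ in a valid batch of size at most $k$. The maximum of these numbers is the *cost* of the state. It lies between 0 and $k$.

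A *refinement* is a state obtained by adding at most $m(k+1)$ columns and at most $q(k+1)$ forbidden names. Starting from the empty state, take refinements that reduce the cost for as long as possible. After at most $k$ steps we reach a state $(\Gamma,W)$ of cost $j$ with no cheaper refinement. Even one further refinement uses only $O(k^5\ln N)$ columns and $O(k^9\ln^2N)$ names in total. For large $N$, these numbers are below $N/K$ and $N/2$, respectively.

This state has the following property.

> **(∗)** Every refinement $(\Gamma',W')$ has an extending world with a valid batch of size at most $k$ that uses no column of $\Gamma'\setminus\Gamma$.

To see this, choose a world attaining the cost of the refinement. It also extends $(\Gamma,W)$, so it has a valid batch of size at most $k$ with at most $j$ columns outside $\Gamma$. That batch has at least $j$ columns outside $\Gamma'$. Hence it has none in $\Gamma'\setminus\Gamma$.

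*A game between batches and challenges.* Reserve a set $Q$ of $q$ names that are neither used in $\Gamma$ nor forbidden. A *candidate* is a set of at most $k$ programs and columns, with distinct column names. Each column must either belong to $\Gamma$ or have a name that is not used in $\Gamma$ and lies outside $W\cup Q$. Names of the latter kind are its *new names*. For large $N$, there are at most
$$N^{k(K+2)}\le N^{13k^3}$$
candidates.

A *challenge* $(c',\tau)$ consists of a candidate $c'$ and a test column $\tau$ with name in $Q$. Its new names are those of $c'$ together with the name of $\tau$. A candidate $c$ *defeats* the challenge if they have no new name in common and the tester, given $c\cup c'$, correctly predicts the label of $\tau$.

Call a distribution on candidates or challenges *spread* if each name occurs as a new name with probability at most $1/q$. Both sets of spread distributions are nonempty convex polytopes.

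Fix a spread distribution $\nu$ on challenges and sample $m$ of them independently. The probability that two share a new name is at most
$$\binom m2\frac{k+1}{q}\le\frac14.$$
By the Occam argument [3], the probability that all $m$ are defeated by some candidate whose success probability against $\nu$ is below $3/4$ is at most
$$N^{13k^3}(3/4)^m\le e^{-2}.$$
Choose a sample for which neither event occurs.

Add its columns to $\Gamma$ and forbid the unused names in $Q$. Property (∗) supplies a candidate whose new names avoid those of the sample. Because this candidate is valid in a world containing all the sampled columns, it defeats all $m$ challenges. It therefore succeeds against $\nu$ with probability at least $3/4$.

Forbid its new names as well and apply (∗) again. Continuing in this way gives $q$ candidates with pairwise disjoint sets of new names. Each application uses a refinement of the original state $(\Gamma,W)$, since at most $q+kq$ additional names are forbidden. The uniform distribution on this list is spread and succeeds against $\nu$ with probability at least $3/4$.

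By the minimax theorem, there is a single spread distribution $\mu$ on candidates that has this success probability against every spread distribution on challenges.

*Two indistinguishable challenges.* Write $R(c)$ for the programs in $c$, and let
$$P=\left\{r:\Pr_{c\sim\mu}[r\in R(c)]\ge\frac1{10k}\right\}.$$
Then $|P|\le10k^2$. Choose $c,c'$ independently from $\mu$, and choose $x$ uniformly from $Q$. We have
$$\Pr[R(c)\cap R(c')\not\subseteq P]\le\sum_{r\notin P}\Pr[r\in R(c)]^2\le\frac1{10}.$$
Define two columns, each with at most $K$ erring programs:
$$\tau_0=(x,0,R(c')\cup P),\qquad \tau_1=(x,1,R(c)\setminus P).$$

The challenge $(c',\tau_0)$ has a spread distribution and is independent of $c$. Likewise, $(c,\tau_1)$ has a spread distribution and is independent of $c'$. Thus, with probability at least $1-\frac14-\frac14-\frac1{10}>0$, all three of the following hold:

- $c$ defeats $(c',\tau_0)$;
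- $c'$ defeats $(c,\tau_1)$;
- $R(c)\cap R(c')\subseteq P$.

In both challenges the tester receives $c\cup c'$ and the test name $x$. In both, the received programs that output 0 on $x$ are exactly those in $R(c)\setminus P$. Its two views are identical, yet it predicts 0 in the first and 1 in the second. This is a contradiction. ∎

## 8. CONCLUDING REMARKS

We have shown that circuits can be identified deterministically from answers that a teacher can prove against an adversary who adds evidence. The same method shows that finding near-optimal strategies in succinct games is exactly as hard as approximating their values. For black-box learners, we have also proved an exponential gap between interactive and batch teaching.

The unrestricted separation problem remains open. The learner of Theorem 1 is not a tester, because it constructs programs and asks about instances that it has not received. Can such a learner break ties in a way that the teacher can anticipate? A closely related open question is whether $\mathrm P^{\mathrm{prS}_2^p}=\mathrm S_2^p$ [12].

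It would also be interesting to prove Theorem 1 with a narrower kind of query. In particular, is a deterministic learner possible if a lesson may refute a guess only by containing an ordinary counterexample to it?
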